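\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{An Elementary Proof of Learning Equivariant Quantum Systems from a Single Ground State}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
One ground state of a disordered periodic system contains many different local environments. \v{S}m\'id and Bondesan used this to predict observables throughout a gapped phase from that state alone, with an error that vanishes for large systems when the interactions are short-ranged or decay with an exponent above twice the dimension. Here we give a short, self-contained proof of their result. Removing the long bonds near the observable, one length scale at a time, leaves the gap open and reduces the problem to interactions of finite range. The proof needs no long-range Lieb--Robinson bound, spectral flow or generalization bound. It also accounts for the dependence between the training samples and improves the power-law error exponent.
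\end{abstract}

\maketitle

\section{Introduction}

Much of what we want to know about a material at low temperature is contained in a few-body expectation values of its ground state. Each ground state is expensive to obtain, whether by classical simulation or by experiment, and the work has to be repeated whenever the couplings change. It is therefore useful to know how few ground states suffice to predict the others in a family $H(x)$, $x\in[-1,1]^m$.

Huang \emph{et al.}~\cite{Huang22} showed that machine learning (ML) solves this problem efficiently within a gapped phase. For short-range interactions, the number of samples was later reduced to logarithmic in the number of qubits $n$ \cite{Lewis,Onorati}, and then to a constant \cite{Wanner}. \v{S}m\'id and Bondesan \cite{SBlong} treated interactions that decay exponentially, or as a power law with exponent $\alpha>2D$ in $D$ dimensions. In \cite{SB} they observed that for periodic systems the translates of one ground state can serve as the whole training set, and gave error bounds that tend to zero with $n$.

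The derivation in \cite{SB} inverts the sample complexity of \cite{SBlong}, where most of the work is done. There, an expectation value is shown to depend mainly on nearby parameters by combining the spectral flow \cite{BMNS}, Lieb--Robinson bounds for long-range interactions, and separate estimates of lattice sums for each type of decay. A generalization bound for LASSO regression then completes the argument. Sharper locality estimates are available \cite{WH,TW,Li}, but these also rest on long-range light cones. Moreover, the generalization bound assumes independent samples, while the translates of a random vector all determine each other.

In this Letter, we prove the error bounds of \cite{SB} directly from the gap and the decay of the interactions. The main observation is that the bonds longer than $\ell$ which touch a ball of radius $R$ have total norm $\cO(R^D\ell^{D-\alpha})$. For $\alpha>2D$ this is small even when $\ell$ is much less than $R$. \textit{We can thus delete these bonds without closing the gap, change the parameters in the surrounding shell while the ball has only short bonds, and put the bonds back.} Doubling $R$ repeatedly gives locality for all types of decay at once. Learning then reduces to finding each likely local pattern somewhere in the sample.

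Several ingredients come from earlier work. The data set is that of \cite{SB}, and the neighborhoods and grid are those of \cite{Lewis,SBlong}. Averaging over samples with similar local parameters, with a guarantee at every $x$, appears in \cite{Onorati}. Kuwahara and Saito \cite{KS} removed long bonds near a cut, while preserving the gap, to prove an area law in one dimension. Our Lemmas~\ref{lem:response} and \ref{lem:LR} are versions of the standard time-filtering \cite{HW,BMNS,DS} and finite-range Lieb--Robinson \cite{LR,HK} arguments, and we prove both. What we add is the removal of bonds scale by scale, and the treatment of the dependent samples.

\section{The algorithm}

Let $V$ be the $n$ sites of a $D$-dimensional lattice with periodic boundary conditions, with one qubit per site. A ball of radius $r\ge1$ contains $\cO(r^D)$ sites. The Hamiltonian is
\begin{equation}
H(x)=\sum_{J\in\cE}h_J(x_J),
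\end{equation}
where $h_J$ acts on a set $J$ of at most $k$ sites and is a continuously differentiable function of at most $q$ parameters in $[-1,1]$. The ground state $\rho(x)$ is the normalized projector onto the ground space, which may be degenerate. We wish to predict $f(O_I,x)=\Tr(O_I\rho(x))$ for a Hermitian $O_I$ with $\|O_I\|\le1$, supported on a set $I$ of at most $p$ sites. These sites need not be close together. The numbers $k,q,p$ are constants.

Let $G$ be a group of permutations of $V$ that preserve $\cE$ and satisfy $U_gh_J(u)U_g^{-1}=h_{gJ}(u)$, where $U_g$ permutes the qubits. We take $G$ to contain the lattice translations, so that every site has an orbit of size $\Omega(n)$. Write $g\cdot x=(x_{gJ})_{J\in\cE}$ and $O_{gI}=U_gO_IU_g^{-1}$. Since $U_g^{-1}H(x)U_g=H(g\cdot x)$,
\begin{equation}\label{eq:equiv}
f(O_{gI},x)=f(O_I,g\cdot x).
\end{equation}
A single ground state $\rho(x_0)$ therefore supplies the data
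\begin{equation}\label{eq:data}
\{(g\cdot x_0,y_g)\}_{g\in G},\qquad |y_g-f(O_I,g\cdot x_0)|\le\xi .
\end{equation}
Here $y_g\in[-1,1]$ is an estimate of $f(O_{gI},x_0)$, and $\xi=0$ for exact data.

We draw $x_0$ from a $G$-invariant distribution $\cD$ under which disjoint regions carry independent parameters. That is, the blocks $(x_J)_{J\subseteq X_j}$ are mutually independent whenever $X_1,X_2,\dots\subseteq V$ are pairwise disjoint. Every $G$-invariant product distribution qualifies, including the uniform one used in \cite{SB}.

This makes precise the requirement of uncorrelated translates in \cite{SB}. The full vectors $g\cdot x_0$ cannot be independent unless $x_0$ is deterministic, and zero covariance between coordinates is too weak. For example, let $x$ be $0$ with probability $1/2$ and a vector of independent fair signs otherwise. The two gapped families $-\sum_i(Z_i\pm x_iX_i)$ give identical data when $x_0=0$, although $f(X_i,x)=\pm x_i/\sqrt2$ at every sign vector.

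To define the model, set
\begin{align}
B_r&=\{i\in V:\dist(i,I)\le r\},\\
\cW_r&=\{J\in\cE: J\cap B_r\ne\emptyset,\ \diam J\le r\},
\end{align}
and let $m_r$ be the number of parameters of the terms in $\cW_r$. Divide $[-1,1]$ into $b$ equal intervals. Two parameter vectors lie in the same \emph{cell} if each of these $m_r$ coordinates falls in the same interval for both, so there are $b^{m_r}$ cells. The prediction is
\begin{equation}\label{eq:pred}
\hat f(O_I,x)=\operatorname{mean}\{y_g: g\cdot x_0\text{ is in the cell of }x\},
\end{equation}
or $0$ if that cell contains no training point. Setting $\hat f(O_{gI},x)=\hat f(O_I,g\cdot x)$, we need only one model per orbit of observables.

The guarantees quoted in \cite{SB} concern LASSO with the indicator functions of grid cells as features; random Fourier features enter only the numerical work \cite{SBlong}. Equation~\eqref{eq:pred} is the least-squares fit for these indicators, and its weights have $\ell_1$ norm at most $b^{m_r}$. It is thus the explicit solution of that LASSO problem when the $\ell_1$ budget is at least the number of cells.

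\section{Error bounds and complexity}

As in \cite{SB,SBlong}, we assume a gap of at least $\gamma>0$ above the ground space for all $x\in[-1,1]^m$. Let $a_J$ bound the norms of $h_J$ and of its first partial derivatives. We assume $\sum_{J\ni i}a_J\le a$ at every site, for a constant $a>0$, and measure the decay by
\begin{equation}
\tau(\ell)=\max_{i\in V}\sum_{J\ni i,\ \diam J>\ell}a_J .
\end{equation}
The interactions are \emph{short-range} if all $J\in\cE$ have diameter at most a constant $\ell_0\ge1$. They decay \emph{exponentially} if $\tau(\ell)=\cO(e^{-c\ell})$, and as a \emph{power law} if $\tau(\ell)=\cO(\ell^{D-\alpha})$. Appendix~\ref{app:omega} checks that this includes the Hamiltonians of \cite{SB,SBlong}. Throughout, $c>0$ may decrease from line to line, and no constant depends on $n$, $I$ or $\cD$.

\begin{theorem}
For all large $n$ one can choose $r$ and $b$ so that, with probability at least $1-e^{-n^{1/3}}$ over $x_0\sim\cD$,
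\begin{equation}\label{eq:rms}
\Big(\mathbb{E}_{x\sim\cD}\,|\hat f(O_I,x)-f(O_I,x)|^2\Big)^{1/2}\le\epsilon+\xi .
\end{equation}
For short-range or exponentially decaying interactions,
\begin{equation}\label{eq:short}
\epsilon=2^{-\Omega\left(\sqrt[d]{\log n}\right)},
\end{equation}
with $d=D+1$ and $d=2kD+1$ respectively. For a power law with $\alpha>2D$, and any fixed $\omega>kD/(\alpha-2D)$,
\begin{equation}\label{eq:power}
\epsilon=\cO\left(\sqrt[\omega]{\frac{\log\log n}{\log n}}\right).
\end{equation}
If $\cD$ is uniform, then with the same probability the error is at most $\epsilon+\xi$ at every $x\in[-1,1]^m$.
\end{theorem}

Equations~\eqref{eq:short} and \eqref{eq:power} are the two error bounds of \cite{SB}. The value of $\omega$ given there lies strictly inside our range, as we show in Appendix~\ref{app:omega}.

The only fact about ground states that we need is the following locality bound, proved in Appendix~\ref{app:local}. If $x$ and $x'$ lie in the same cell, then
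\begin{equation}\label{eq:local}
|f(O_I,x)-f(O_I,x')|=\cO\big(r^D/b+\delta(r)\big),
\end{equation}
where
\begin{equation}\label{eq:delta}
\delta(r)=\begin{cases}
e^{-cr}&\text{short range},\\
e^{-c\sqrt r}&\text{exponential decay},\\
r^{-\sigma}&\text{power law},
\end{cases}
\end{equation}
and $\sigma$ is any fixed number in $(0,\alpha-2D)$.

\begin{proof}[Proof of the theorem]
We first fix the grid. A set in $\cW_r$ consists of a site of $B_r$ and at most $k-1$ sites within distance $r$ of it. Hence $m_r\le C_0r^\kappa$ for a constant $C_0$, with $\kappa=kD$ in general and $\kappa=D$ for short-range interactions. Take $b=\lceil r^D/\delta(r)\rceil$, with $\sigma=kD/\omega$ for a power law, and let $r$ be the largest integer such that
\begin{equation}
C_0r^\kappa\log b\le\tfrac14\log n .
\end{equation}
There are then at most $n^{1/4}$ cells. In the three cases of \eqref{eq:delta}, the left-hand side has order $r^{D+1}$, $r^{kD+1/2}$ and $r^{kD}\log r$. So $r$ has order
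\begin{equation*}
(\log n)^{\frac1{D+1}},\quad(\log n)^{\frac2{2kD+1}},\quad\Big(\frac{\log n}{\log\log n}\Big)^{\frac1{kD}},
\end{equation*}
and $\delta(r)$ has the form \eqref{eq:short} or \eqref{eq:power}. By \eqref{eq:data} and \eqref{eq:local}, each label averaged in \eqref{eq:pred} is within $\cO(\delta(r))+\xi$ of $f(O_I,x)$. The prediction is therefore this accurate on every cell that contains a training point.

It remains to see which cells are occupied. All sets in $\cW_r$ lie inside $B=B_{2r}$. Choose a maximal family of pairwise disjoint images $g_1B,\dots,g_NB$. By maximality, every $g\in G$ sends some site of $B$ into their union. The fraction of $G$ sending one given site to another is $\cO(1/n)$, so $1\le N|B|^2\,\cO(1/n)$ and $N\ge n^{1-o(1)}$. The cell of $g_j\cdot x_0$ depends only on the parameters of $x_0$ inside $g_jB$. These $N$ cells are thus independent, and each is distributed as the cell of $x\sim\cD$.

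Call a cell \emph{heavy} if it has probability at least $n^{-1/2}$. The probability that some heavy cell is empty is at most
\begin{equation}
n^{1/4}\big(1-n^{-1/2}\big)^N\le e^{-n^{1/3}}
\end{equation}
for large $n$. The other cells have total probability at most $n^{-1/4}$, and the error on them is at most $2$. This gives \eqref{eq:rms} with $\epsilon=\cO(\delta(r))+2n^{-1/8}=\cO(\delta(r))$. For uniform $\cD$ every cell is heavy, which proves the last claim.
\end{proof}

The theorem extends term by term to $O(x)=\sum_{I\in\cS}\alpha_I(x)O_I$ with given coefficients. There are at most $n^p$ terms, so \eqref{eq:rms} holds for all of them except with probability $n^pe^{-n^{1/3}}$. By the triangle inequality, $\sum_I\alpha_I(x)\hat f(O_I,x)$ then has root-mean-square error at most $\|O\|_1(\epsilon+\xi)$, where $\|O\|_1=\sum_I\sup_x|\alpha_I(x)|$. For uniform $\cD$, the error at each $x$ is at most $(\epsilon+\xi)\sum_I|\alpha_I(x)|$.

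The labels may also come from a classical shadow \cite{HKP}, since their errors were allowed to be arbitrarily correlated. Measure each qubit of $T$ copies of $\rho(x_0)$ in an independent, uniformly random Pauli basis. For a Pauli string of weight $j\le p$, record $3^j$ times the product of its $j$ outcomes if the bases match the string, and $0$ otherwise. This estimator is unbiased and bounded by $3^p$. By Hoeffding's inequality and a union bound over at most $(3n)^p$ strings, $T=\cO(\epsilon^{-2}\log(n/\zeta))$ copies make all the sample means accurate to $\xi=\epsilon$ with probability $1-\zeta$. We clip the means to $[-1,1]$ and use them as labels. Expanding in Pauli strings then predicts every $p$-qubit reduced density matrix with root-mean-square error $\cO(\epsilon)$ in trace norm.

Locating a cell takes $\cO(m_r)$ arithmetic operations, and $m_r=\cO(\log n)$. Training and prediction together cost $\cO\big((|\cS/G|\,|G|+|\cS|)\,m_r\big)$. At a fixed target accuracy we may keep $r$ and $b$ constant, which recovers the run time of \cite{SB}.

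\section{Conclusion}

We have given an elementary proof that one ground state of a gapped equivariant system suffices to predict few-body observables across the phase, at the rates of \cite{SB} or better. Long-range interactions enter only through the total norm of the bonds we remove, and the threshold $\alpha=2D$ is the point at which that norm stops decaying. The present argument does not reach $D<\alpha\le2D$, which remains a natural next case.

\appendix

\section{$\omega$ dependence}\label{app:omega}

The power-law hypothesis of \cite{SBlong} is that single-site terms are bounded and
\begin{equation*}
a_J=\cO\big((1+\diam J)^{-\alpha-(|J|-2)D}\big),\qquad|J|\ge2 .
\end{equation*}
A given site belongs to $\cO(R^{(j-1)D})$ sets of size $j$ with diameter in $(R,2R]$, and these have total weight $\cO(R^{D-\alpha})$. Summing over $j\le k$ and $R=\ell,2\ell,4\ell,\dots$ gives $\tau(\ell)=\cO(\ell^{D-\alpha})$ for $\ell\ge1$. For exponentially decaying terms, the same count gives $\tau(\ell)=\cO(e^{-c\ell})$. In both cases $a=\cO(1)$.

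With $u=\alpha-2D>0$, the exponent of \cite{SB} is $kD/(\nu-D)$, where
\begin{gather*}
\nu=(u-\varepsilon)\left[\Big(\frac{u+D}{u}-\frac\varepsilon2\Big)(1-\eta)-\eta\right],\\
\varepsilon=\frac{u^2}{2(u^2+u+D)},\qquad\eta=\frac{u}{2(2u+2D-1)} .
\end{gather*}
We have $0<\varepsilon<\min(u,1)$ and $0<\eta<1$. The first factor of $\nu$ thus lies in $(0,u)$ and the second is less than $(u+D)/u$. Hence $\nu-D<\alpha-2D$, and every positive exponent produced by this formula exceeds $kD/(\alpha-2D)$. For pair interactions on a chain with $\alpha=3$, for example, the theorem allows any $\omega>2$ in place of $864/83\approx10.41$.

\section{Locality bound derivation}\label{app:local}

Here we prove \eqref{eq:local}, writing $O=O_I$ and $f(x)=f(O_I,x)$. Eigenvalues are continuous and the gap is uniform, so the ground space of $H(x)$ has the same dimension $w$ for all $x$. Call a Hermitian operator $K$ with eigenvalues $E_1\le E_2\le\cdots$ \emph{gapped} if $E_{w+1}-E_w\ge\gamma/2$. For such $K$, let $\rho_K=P/w$, where $P$ projects onto the lowest $w$ levels. In particular $\rho_{H(x)}=\rho(x)$. We write $A(t)=e^{\ii tK}Ae^{-\ii tK}$.

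\begin{lemma}\label{lem:response}
Let $K=K_s$ be a continuously differentiable path of gapped operators, with derivative $Y=\partial_sK_s$. For every integer $M\ge0$,
\begin{multline*}
|\partial_s\Tr(O\rho_K)|\\
\le\frac4\gamma\Big(2^{-M}\|Y\|+M\max_{|t|\le4M/\gamma}\|[Y,O(t)]\|\Big).
\end{multline*}
\end{lemma}

\begin{proof}
The projector $P$ is a contour integral of the resolvent, so it is continuously differentiable. Fix $s$, let $\rho'=\partial_s\rho_K$, and put $F(t)=\Tr(\rho'O(t))$. We have to bound $F(0)$.

Differentiating $[K,\rho_K]=0$ gives $[\rho',K]=[Y,\rho_K]$, and so
\begin{equation}\label{eq:slow}
|\partial_tF(t)|=\big|\Tr\big(\rho_K[O(t),Y]\big)\big|\le\|[Y,O(t)]\| .
\end{equation}
Differentiating $P^2=P$ shows that $\rho'$ has matrix elements only between the range of $P$ and its complement. Reading these off from $[\rho',K]=[Y,\rho_K]$ in an eigenbasis of $K$, we get
\begin{equation*}
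F(t)=-\frac2w\operatorname{Re}\sum_{\mu\le w<\mu'}\frac{Y_{\mu\mu'}O_{\mu'\mu}}{E_{\mu'}-E_\mu}\,e^{\ii(E_{\mu'}-E_\mu)t} .
\end{equation*}
For each $\mu$, the Cauchy--Schwarz inequality gives $\sum_{\mu'}|Y_{\mu\mu'}O_{\mu'\mu}|\le\|Y\|$.

Let $t_*$ be the sum of $M$ independent uniform variables on $[-4/\gamma,4/\gamma]$. At any frequency $\lambda\ge\gamma/2$,
\begin{equation*}
|\mathbb{E}\,e^{\ii\lambda t_*}|=\left|\frac{\sin(4\lambda/\gamma)}{4\lambda/\gamma}\right|^M\le2^{-M},
\end{equation*}
so $|\mathbb{E}F(t_*)|\le(4/\gamma)2^{-M}\|Y\|$. Since $|t_*|\le4M/\gamma$, Eq.~\eqref{eq:slow} bounds $|F(0)-\mathbb{E}F(t_*)|$ by the second term in the lemma.
\end{proof}

The commutator is small when $Y$ can be reached from $I$ only through a long chain of bonds. Set $v=2a\max(k,p)$.

\begin{lemma}\label{lem:LR}
Let $K$ be a sum of some of the terms of $H(x)$, such that all those meeting $B_R$ have diameter at most $\ell$. If $Y$ is supported outside $B_R$, then
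\begin{equation*}
\|[Y,O(t)]\|\le2\|Y\|\,e^{ev|t|-\lfloor R/\ell\rfloor}.
\end{equation*}
\end{lemma}

\begin{proof}
Take $t\ge0$; negative times are treated in the same way. We show by induction on $j=0,\dots,\lfloor R/\ell\rfloor$ that
\begin{equation}\label{eq:induct}
\|[Y,A(t)]\|\le2\|Y\|\|A\|\,(vt)^j/j!
\end{equation}
for every $A$ supported on a set $X\subseteq B_{R-j\ell}$ of at most $\max(k,p)$ sites. The case $j=0$ is trivial.

For $j\ge1$, let $h$ be the sum of the terms of $K$ meeting $X$, and let $U=e^{\ii tK}e^{-\ii t(K-h)}$. Then $\partial_tU=\ii h(t)U$, and $A(t)=UAU^\dagger$ because $K-h$ commutes with $A$. As $Y$ also commutes with $A$,
\begin{align*}
\|[Y,A(t)]\|&=\|[U^\dagger YU-Y,A]\|\\
&\le2\|A\|\int_0^t\|[Y,h(t')]\|\,dt' .
\end{align*}
The terms of $h$ lie inside $B_{R-(j-1)\ell}$, and their norms add up to at most $v/2$. Applying the induction hypothesis to each of them gives \eqref{eq:induct}. Finally, take $A=O$ and $j=\lfloor R/\ell\rfloor$, and use $(vt)^j/j!\le e^{evt-j}$.
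\end{proof}

We can now change the parameters in one shell.

\begin{lemma}\label{lem:shell}
Let $1\le\ell\le R$. If $z,z'\in[-1,1]^m$ differ only on $\cW_{2R}\setminus\cW_R$, then
\begin{equation*}
|f(z)-f(z')|=\cO\big(R^D\tau(\ell)+R^De^{-cR/\ell}\big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $L(x)$ be the sum of the terms of $H(x)$ that meet $B_R$ and have diameter greater than $\ell$. Then $\|L(x)\|\le\theta$ for all $x$, where $\theta=|B_R|\tau(\ell)=\cO(R^D\tau(\ell))$. If $\theta>\gamma/4$, the claim follows from $|f|\le1$. Otherwise, subtracting $sL(x)$ with $s\in[0,1]$ moves each eigenvalue of $H(x)$ by at most $\gamma/4$, by Weyl's inequality. Thus $H(x)-sL(x)$ is gapped for all $x$ and all such $s$.

We go from $H(z)$ to $H(z')$ in three steps,
\begin{equation*}
H(z)\to(H-L)(z)\to(H-L)(z')\to H(z').
\end{equation*}
The first step switches $L$ off linearly and the last switches it back on. By Lemma~\ref{lem:response} with $M=0$, each changes the expectation value of $O$ by at most $4\theta/\gamma$.

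In the middle step we follow the gapped path $K_s=(H-L)(z+s(z'-z))$. Only terms in $\cW_{2R}\setminus\cW_R$ vary, so its derivative obeys $\|Y\|\le2qa|B_{2R}|=\cO(R^D)$. A term outside $\cW_R$ that meets $B_R$ has diameter greater than $R\ge\ell$, and has therefore been removed. Hence $Y$ is supported outside $B_R$, and Lemma~\ref{lem:LR} applies to each $K_s$. With $M=\lfloor\gamma R/(8ev\ell)\rfloor$, it gives
\begin{equation*}
\max_{|t|\le4M/\gamma}\|[Y,O(t)]\|\le2\|Y\|e^{1-R/(2\ell)} .
\end{equation*}
By Lemma~\ref{lem:response}, this step changes the expectation value by $\cO(R^De^{-cR/\ell})$.
\end{proof}

To finish, let $x$ and $x'$ lie in the same cell. We may assume that $r$ is large, since \eqref{eq:local} is trivial for bounded $r$. Let $z_R$ agree with $x'$ on $\cW_R$ and with $x$ elsewhere. Along the segment from $x$ to $z_r$, the derivative of $H$ has norm at most $2qa|B_r|/b$. Lemma~\ref{lem:response} with $M=0$ then gives
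\begin{equation}\label{eq:near}
|f(x)-f(z_r)|=\cO(r^D/b).
\end{equation}
For $R\ge r$, apply Lemma~\ref{lem:shell} to $z_R$ and $z_{2R}$, choosing
\begin{equation*}
\ell=\ell_0,\qquad\ell=\sqrt R,\qquad\ell=R^{(D+\sigma)/(\alpha-D)}
\end{equation*}
in the three cases of \eqref{eq:delta}. In the first two, the factor $R^D$ is absorbed by decreasing $c$. In the third, $R^D\tau(\ell)=\cO(R^{-\sigma})$, and $R/\ell$ is a positive power of $R$ because $\sigma<\alpha-2D$. In each case $|f(z_R)-f(z_{2R})|=\cO(\delta(R))$. Since $z_R=x'$ once $R$ exceeds the diameter of the lattice,
\begin{equation*}
|f(z_r)-f(x')|\le\sum_{j\ge0}\cO\big(\delta(2^jr)\big)=\cO(\delta(r)).
\end{equation*}
Together with \eqref{eq:near}, this proves \eqref{eq:local}.

\end{document}
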